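# The Price of Not Pre-Specifying Subgroups: Limits of Target-Weighted Neyman Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment allocated for one set of subgroups is often analyzed through another. Target-Weighted Neyman Allocation (TWNA; Dang, Pham and Nguyen, 2026) is optimal for group average treatment effects when the groups are fixed in advance. We determine how much of this optimality survives when the groups may be any partition of $K$ known cells, named after sampling.

For known variances and a partition chosen independently of the outcomes, we give a closed formula for the smallest worst-case risk inflation, for all deployment weights and variances. Up to lower-order terms it is accurate to 3%, and to a factor 1.38 when the number of groups is limited. A capped version of TWNA attains the upper bound. For Gaussian outcomes with unrestricted means, no adaptive design or estimator beats the lower bound.

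When cell standard deviations are comparable, the price is $H/4+O(\sqrt H)$. Here $H^2$ is the optimal risk for the finest partition divided by that for the overall effect. In the Gaussian model the price rises to order $H^2$ if an unknown rule picks the partition from the outcomes.

For outcomes in $[0,1]$ we find the order of the price at every budget. On sufficiently many equal cells, matching every pre-specified experiment of size $M$ within a constant factor takes order $M^2$ units.

## 1 Introduction

The subgroups in an experiment's final report are often settled after recruitment has ended. A platform may sample by city, for example, and later be asked for a few cities separately and for the rest of the country together.

Dang, Pham and Nguyen (2026) solve the allocation problem for pre-specified groups. Their rule, TWNA, samples a group in proportion to the square root of its deployment share times its total outcome standard deviation. They leave groups that are not fixed in advance to future work. This raises a question: **How close can one experiment come to the TWNA oracle for every grouping that might later be requested?**

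The two obvious designs can fail. Allocating for the overall effect neglects rare cells that may be singled out. Allocating for the finest partition lets a few noisy cells absorb the budget. With unequal variances, either design can be worse than necessary by an unbounded factor.

We propose **capped TWNA**. It keeps the TWNA score for cells of intermediate importance and saturates it for dominant cells. When few groups will be reported, it squares the score of minor cells. We prove a nearly matching lower bound on every instance.

### 1.1 Toy Example

Take 10,000 cells with equal shares and with arm standard deviations summing to one. Uniform allocation is optimal both for the overall effect and for the finest partition.

Now report 100 cells separately and pool the rest. With budget $M$, uniform allocation has target-weighted risk $101/M$. TWNA for this partition has risk
$$\frac{(100\sqrt{10^{-4}}+\sqrt{0.99})^2}{M}\approx\frac{3.98}{M}.$$
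No other allocation avoids a factor of 25, because some set of 100 cells always receives at most 1% of the sample.

Our contributions are as follows.

1. For known variances and outcome-independent groups, we give a formula for the price and a closed-form design that nearly attains it (Theorem 1).
2. For comparable variances, we identify the exact leading constant $1/4$ (Theorem 2).
3. For bounded outcomes, we find the order of the price at every budget (Theorem 3).
4. For Gaussian outcomes with comparable variances, we show that unrestricted selection from the same data squares the order of the price (Theorem 4).

## 2 Related Work

*Allocation for fixed groups.* TWNA adapts Neyman (1934) to target-weighted subgroup risk. Its weight-robust extension varies the weights while holding the groups fixed. Zhao (2023), Aznag, Cummings and Elmachtoub (2025, 2026), and Yamin (2026) study the cost of unknown variances, again for fixed groups or arms.

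*One sample for several groupings.* Bankier (1988) and Longford (2006) compromise between national and regional estimates. The closest work we know is the congressional sample of Acharya, Gibbons and Poosala (2000). It gives each cell its largest share over a family of groupings and then rescales; see also Cohen (2015). Applied to $K$ equal cells and all partitions, that argument certifies a ratio of about $\sqrt K$. This is four times the true value, and the argument gives no lower bound.

*Relative efficiency and selection.* Our criterion is a standardized maximin efficiency in the sense of Dette (1997). Ho, Owen and Pan (2025) use such a ratio for unknown stratum variances. Protection against every selection rule follows Berk et al. (2013).

*Gap and positioning.* We know of no earlier instance-wise characterization over all partitions. The proofs borrow three classical devices: diffuse priors for sequential minimax bounds, the chord argument behind Kantorovich's inequality, and shifted grouping from bin packing (Fernandez de la Vega and Lueker, 1981).

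## 3 Method

Cell $k\in\{1,\dots,K\}$ has a known deployment share $q_k>0$, with $\sum_kq_k=1$. Its outcomes in arm $a\in\{0,1\}$ are independent draws with mean $\mu_{ak}$ and standard deviation $\sigma_{ak}>0$. Put $\tau_k=\mu_{1k}-\mu_{0k}$ and $s_k=\sigma_{1k}+\sigma_{0k}$. Cell effects are assumed to carry over to deployment.

For a vector $v$ write $v(G)=\sum_{k\in G}v_k$. A partition $\mathcal P$ of the cells defines group effects and a target-weighted risk:
$$\tau_G=\frac{\sum_{k\in G}q_k\tau_k}{q(G)},\qquad R_{\mathcal P}=\sum_{G\in\mathcal P}q(G)\,\mathbb E(\hat\tau_G-\tau_G)^2 .$$
The estimator may depend on $\mathcal P$, but the design may not. Until Section 3.5, the partition does not depend on the outcomes.

### 3.1 Design Criterion and Oracle Design

Let $G_k$ be the group containing cell $k$. Give that cell a share $\rho_k>0$ of a budget $M$, and use the Neyman treatment split. The stratified difference in means then has risk $\mathcal B_{\mathcal P}(\rho)/M$, where
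$$\mathcal B_{\mathcal P}(\rho)=\sum_k\frac{q_k^2s_k^2}{q(G_k)\rho_k}.$$
By Cauchy–Schwarz, its minimum over $\rho$ is
$$\mathcal B^\star_{\mathcal P}=\Big(\sum_k\frac{q_ks_k}{\sqrt{q(G_k)}}\Big)^2 .$$
The minimizer is TWNA across groups with Neyman allocation inside them.

For $J\in\{2,3,\dots,\infty\}$, the **price of not pre-specifying** up to $J$ groups is
$$\Gamma_J=\inf_\rho\ \max_{|\mathcal P|\le J}\ \frac{\mathcal B_{\mathcal P}(\rho)}{\mathcal B^\star_{\mathcal P}} .$$
This quantity limits all procedures, including adaptive ones.

**Proposition 1 (Statistical meaning).** *Let the variances be known.*

*(i) Every $\rho$ can be run with at most $M+2K$ units so that $R_{\mathcal P}\le\mathcal B_{\mathcal P}(\rho)/M$ for all $\mathcal P$.*

*(ii) Let outcomes be Gaussian with unrestricted means. For every randomized, outcome-adaptive design with $M$ units and all estimators, some $\mathcal P$ with at most $J$ groups has $\sup_\mu R_{\mathcal P}\ge\Gamma_J\mathcal B^\star_{\mathcal P}/M$.*

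### 3.2 Capped TWNA

Define
$$W=\sum_kq_ks_k,\qquad w_k=\frac{q_ks_k}{W},\qquad u_k=\frac{\sqrt{q_k}\,s_k}{W}.$$
Thus $w$ is the optimal allocation for the overall effect, and $u_k$ is a normalized TWNA score. With $L=J-1$ and $1/\infty=0$, let
$$\phi_J(u)=\begin{cases}Lu^2/(1+Lu)^2,&u<1/L,\\ u/4,&1/L\le u\le1,\\ u^2/(1+u)^2,&u>1,\end{cases}\qquad\Phi_J=\sum_k\phi_J(u_k).$$
Set $c_J=1$ for $J\in\{2,\infty\}$ and $c_J=4/3$ otherwise. Capped TWNA is
$$\rho_k^{\rm cap}=\frac{w_k+z\,\phi_J(u_k)/\Phi_J}{1+z},\qquad z=\sqrt{c_J\Phi_J}.$$
It needs only $J$ and the inputs of TWNA. It is continuous in the variances, so for fixed $K$ a consistent pilot recovers it in probability.

### 3.3 Theoretical Guarantees

**Theorem 1 (The price on every instance).** *Let $\kappa=12\sqrt2-16>0.97$. For all $q$, $s$ and $J$,*
$$\kappa\,\Phi_J-\tfrac32\ \le\ \Gamma_J\ \le\ \big(1+\sqrt{c_J\Phi_J}\big)^2 ,$$
*and capped TWNA satisfies the upper bound. For two groups, $\Gamma_2\ge\Phi_2-1$.*

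*The constant $\kappa$ cannot be increased for any $J\ge3$. The constant $4/3$ cannot be decreased uniformly over finite $J$.*

The upper bound splits each oracle allocation into $w$ and an excess that $\phi_J$ controls. The lower bound packs the cells into disjoint sets, each of which could be singled out and so needs its own share of the budget. Full proofs are in Appendix A.

Up to constants, $\phi_J(u)$ is $\min\{Ju^2,u,1\}$. Minor cells are therefore scored by $q_ks_k^2$, intermediate cells by $\sqrt{q_k}\,s_k$, and dominant cells equally.

Dang et al. assume that standard deviations are bounded above and away from zero. The answer then simplifies. Put
$$H=\sum_ku_k,\qquad\gamma=\frac{\max_ks_k}{\min_ks_k}.$$
Here $H^2$ is the oracle risk for the finest partition divided by that for the overall effect. For equal $s_k$, $H=\sum_k\sqrt{q_k}$.

**Theorem 2 (Exact leading constant).**

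*(i) For all $q$ and $s$,*
$$\frac H4-\frac{\gamma+17}{16}\ \le\ \Gamma_\infty\ \le\ \frac{(1+\sqrt H)^2}{4}.$$
*The allocation $\rho_k\propto u_k+\sqrt H\,w_k$ satisfies the upper bound.*

*(ii) For every $h>1$ there are instances with $\gamma=1$ along which $H\to h^2$ and $\Gamma_\infty\to(1+h)^2/4$.*

*(iii) If $\gamma=1$, the price is at least $(H-1)/6$ even when every group must be an interval in a known ordering of the cells.*

### 3.4 Finite Budgets and Bounded Outcomes

If effects are bounded, an estimator can ignore very small groups. Proposition 1(ii) then no longer applies, and the price depends on the budget.

In this subsection the outcome laws are arbitrary and unknown distributions on $[0,1]$. Designs may be randomized and adaptive. Let $R(\mathcal D,\mathcal P)$ be the minimax value of $R_{\mathcal P}$ under a design $\mathcal D$. Taking infima over designs with $M$ units, define
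$$R^\star_M(\mathcal P)=\inf_{\mathcal D}R(\mathcal D,\mathcal P),\qquad\Gamma^{\rm bd}_M=\inf_{\mathcal D}\max_{\mathcal P}\frac{R(\mathcal D,\mathcal P)}{R^\star_M(\mathcal P)} .$$
Let $H_M$ be the unique positive solution of
$$H_M=\sum_k\min\{\sqrt{q_k},\,Mq_k/H_M\}.$$
For equal cells, $H_M=\sqrt{\min\{K,M\}}$.

**Theorem 3 (Every budget).** *For outcomes in $[0,1]$ and all integers $M,N\ge1$:*

*(i) For every $q$, $\ H_M/560\le\Gamma_M^{\rm bd}\le56H_M$.*

*(ii) For every $q$, proportional sampling of $N$ units has risk at most $(1+21M^2/N)\,R_M^\star(\mathcal P)$ for all $\mathcal P$.*

*(iii) On $K\ge N$ equal cells, every design with $N$ units has risk at least $\frac{M}{560\sqrt N}R_M^\star(\mathcal P)$ for some $\mathcal P$.*

By (ii) and (iii), giving up pre-specification squares the required sample size in the worst case, up to constants.

### 3.5 Groups Chosen from the Outcomes

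Return to Gaussian outcomes with known variances and unrestricted means. A procedure now supplies estimates for every partition. An analyst then picks $\hat{\mathcal P}$ from the data and the estimates, by a rule that the procedure does not know. Define the procedure's selection ratio
$$\Sigma=\sup_\mu\ \sup_{\hat{\mathcal P}}\ \mathbb E\left[\frac{\sum_{G\in\hat{\mathcal P}}q(G)(\hat\tau_G-\tau_G)^2}{\mathcal B^\star_{\hat{\mathcal P}}/M}\right].$$

**Theorem 4 (Selection squares the price).** *Every procedure with $M$ units has $\Sigma\ge H^2/(144\pi\gamma^4)$. TWNA on the finest partition, rounded as in Proposition 1(i), has $\Sigma\le H^2$.*

## 4 Exact Evaluations

*Equal cells.* Suppose shares and variances are equal. Symmetry and convexity make uniform allocation optimal. Among partitions with $j+1$ groups, concavity of the square root makes the worst one consist of $j$ singletons and a remainder. Hence
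$$\Gamma_\infty=\max_{0\le j<K}\frac{(j+1)K}{(j+\sqrt{K-j})^2}.$$

| $K$ | 5 | 100 | 1,000 | 10,000 |
|---|---|---|---|---|
| $\Gamma_\infty$ | 1.11 | 2.91 | 8.29 | 25.4 |
| $H/4$ | 0.56 | 2.50 | 7.91 | 25.0 |

The price is small for five cells and large for a finely indexed population.

*Why the cap matters.* Take $q=(1-\delta^4,\delta^4)$ and $s=(1,\delta^{-3})$, with $\delta\to0$. TWNA on the two cells gives the first a share of about $\delta$, so it loses a factor of about $1/\delta$ on the overall effect. The allocation $w$ gives the second cell a share of about $\delta$, so it loses the same factor on the two-group report. Since $\Phi_2\le2$, capped TWNA loses less than a factor 6 on both.

## 5 Discussion

The price comes from reports that mix small and large groups. If all groups have equal deployment mass, as with quantile groups, the oracle allocation is $w$ for every such partition and there is no loss. Fixing only a risk score is not enough: by Theorem 2(iii), leaving its cut points open already costs order $H$ under equal variances.

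Theorem 4 concerns arbitrary selection from the same outcomes. Learning the groups on a separate sample restores the setting of Theorem 1.

The constants in Theorems 3 and 4 are not optimized. We also do not determine the selection price when $\gamma$ is unbounded.

## 6 Conclusion

The oracle guarantee of TWNA does not extend, within any universal constant, to groups named after sampling. For known variances and outcome-independent groups, the loss is given by $\Phi_J$ to the accuracy of Theorem 1, and capped TWNA attains it to the same accuracy.

## Appendix A: Proofs

### A.1 Criterion and a Packing Lemma

For a partition $\mathcal P$ put $x_k=w_k/\sqrt{q(G_k)}$ and $F=\sum_kx_k$. Then $w_k\le x_k\le u_k$, so $1\le F\le H$. Moreover
$$\frac{\mathcal B_{\mathcal P}(\rho)}{\mathcal B^\star_{\mathcal P}}=\frac1{F^2}\sum_k\frac{x_k^2}{\rho_k}.\tag{1}$$
To *isolate* a set $S$ means to make each of its cells a group and to pool all other cells. Write $g(x)=x^2/(1+x)^2$.

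**Lemma 1.** *If $S_1,\dots,S_n$ are disjoint nonempty sets of at most $L$ cells each, then $\Gamma_J\ge\sum_ig(u(S_i))-1$.*

*Proof.* Let $\rho$ have worst-case ratio $r$, and isolate $S=S_i$. This partition has at most $J$ groups. By Cauchy–Schwarz, the sum in (1) is at least $u(S)^2/\rho(S)$. If $q(S)<1$, then
$$F\le u(S)+\frac1{\sqrt{1-q(S)}}\le\frac{1+u(S)}{\sqrt{1-q(S)}}.$$
Therefore
$$r\rho(S)\ge(1-q(S))\,g(u(S))\ge g(u(S))-q(S).$$
This also holds when $q(S)=1$. Sum over the sets. ∎

### A.2 Proposition 1 (Statistical Meaning)

*Achievability.* Take $\lceil M\rho_k\sigma_{ak}/s_k\rceil$ units in arm $a$ of cell $k$. The cell differences in means are independent and unbiased, with variances at most $s_k^2/(M\rho_k)$. Average them within each group using weights $q_k/q(G)$.

*Lower bound.* Give the means independent priors $N(0,\sigma_{ak}^2/\eta)$. Let $n_{ak}$ be the realized counts, and put $m_k=n_{0k}+n_{1k}+2\eta$.

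The design's selection probabilities contribute a likelihood factor that is free of $\mu$. Given the data, the means are therefore independent Gaussians with variances $\sigma_{ak}^2/(n_{ak}+\eta)$. By Cauchy–Schwarz,
$$\operatorname{Var}(\tau_k\mid\text{data})\ge s_k^2/m_k,\qquad\sum_km_k=M+2K\eta.\tag{2}$$
Set $\rho_k=\mathbb Em_k/(M+2K\eta)$, which does not depend on $\mathcal P$. By Jensen's inequality, the Bayes risk for $\mathcal P$ is at least $\mathcal B_{\mathcal P}(\rho)/(M+2K\eta)$. Hence
$$\max_{|\mathcal P|\le J}\ \sup_\mu\frac{R_{\mathcal P}}{\mathcal B^\star_{\mathcal P}}\ge\frac{\Gamma_J}{M+2K\eta}.$$
Let $\eta\to0$. ∎

### A.3 Theorem 1 (The Price on Every Instance)

Write $\phi$, $\Phi$ and $c$ without the subscript $J$.

*Controlling the excess.* Fix $\mathcal P$ with at most $J$ groups. Put $y_k=x_k-w_k$ and $Y=\sum_ky_k=F-1$. The ratios
$$\theta_k=\frac{y_k}{u_k}=\sqrt{\frac{q_k}{q(G_k)}}\,\Big(1-\sqrt{q(G_k)}\Big)$$
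lie in $[0,1]$. They satisfy
$$\sum_k\theta_k^2=\sum_G\big(1-\sqrt{q(G)}\big)^2\le\sum_G(1-q(G))\le L .$$
We claim that
$$\sum_k\frac{y_k^2}{\phi(u_k)}\le c(1+Y)^2.\tag{3}$$

Let $\chi(u)=u^2/\phi(u)-1/L$, with $\chi(0)=0$. On the three ranges defining $\phi$, this continuous function equals
$$2u+Lu^2,\qquad4u-1/L,\qquad(1+u)^2-1/L .$$
On each range $\chi(u)/u^2$ is nonincreasing, so $\theta_k^2\chi(u_k)\le\chi(y_k)$. On each range $\chi(u)/u$ is nondecreasing, so $\sum_k\chi(y_k)\le\chi(Y)$. The left side of (3) is thus
$$\sum_k\theta_k^2\big(1/L+\chi(u_k)\big)\le\mathbf 1\{L<\infty\}+\chi(Y).$$
There are four cases.

- If $L=\infty$, then $\chi(Y)\le(1+Y)^2$.
- If $L=1$, then $1+\chi(Y)=(1+Y)^2$.
- If $1<L<\infty$ and $Y\le1$, then $1+\chi(Y)\le1+4Y\le\frac43(1+Y)^2$.
- If $1<L<\infty$ and $Y>1$, then $1+\chi(Y)\le\frac54(1+Y)^2$.

This proves (3).

*Mixing.* Apply $(a+b)^2/(p+p')\le a^2/p+b^2/p'$ to each cell, and then use (3):
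$$\sum_k\frac{(w_k+y_k)^2}{\rho_k^{\rm cap}}\le(1+z)\Big(1+\frac\Phi z\,cF^2\Big)=(1+z)(1+zF^2)\le(1+z)^2F^2 .$$
By (1), this is the upper bound.

*Lower bound.* For $x\in[1/\sqrt2,\sqrt2]$ we have
$$g(x)=\frac{x}{x+2+1/x}\ge\frac{\kappa x}4.$$
Pack the cells in three classes.

(a) A cell with $u_k\ge\max\{1/L,1/\sqrt2\}$ forms its own set. It satisfies $g(u_k)\ge\kappa\phi(u_k)$.

(b) Add cells with $1/L\le u_k<1/\sqrt2$ to a set until its load $u(S)$ reaches $1/\sqrt2$, and then start another. A completed set has load below $\sqrt2$ and at most $L$ cells. It therefore satisfies $g(u(S))\ge\kappa\sum_{k\in S}\phi(u_k)$. Discard the unfinished set, which contributes less than $1/4$ to $\Phi$.

(c) Sort the cells with $u_k<1/L$ in decreasing order. Cut them into consecutive sets $S_1,S_2,\dots$ of size $L$, the last possibly shorter. For $k\in S_{i+1}$,
$$\phi(u_k)=g(Lu_k)/L\le g(u(S_i))/L .$$
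So $g(u(S_i))$ covers the contribution of $S_{i+1}$ to $\Phi$. The set $S_1$ contributes at most $g(1)=1/4$.

Altogether $\sum_Sg(u(S))\ge\kappa\Phi-1/2$, and Lemma 1 gives the lower bound. For $J=2$ we have $\phi=g$, so singletons give $\Gamma_2\ge\Phi_2-1$.

*Instances with prescribed scores.* Given $u_1,\dots,u_n$, take $q_k=\delta$ and $s_k=u_k/\sqrt\delta$. Add a cell $0$ with $q_0=1-n\delta$, and choose $s_0$ so that $W=1$. As $\delta\to0$, both $u_0$ and $w_0$ tend to one.

*Sharpness of $\kappa$.* Take all $n$ scores equal to $a=1/\sqrt2$. For small $\delta$, every partition has $y\in[0,a]^{n+1}$. The convex constraint
$$\|y\|_2\le\sqrt{\kappa a/4}\,(1+Y)$$
holds at each vertex of this cube, because $\max_{j\in\mathbb N}ja^2/(1+ja)^2=\kappa a/4$. It therefore holds on the whole cube.

The mixing step, with constant scores $\kappa a/4$ and $c=1$, now gives
$$\Gamma_J\le\big(1+\sqrt{(n+1)\kappa a/4}\big)^2.$$
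For $J\ge3$ we have $\Phi_J\ge na/4$. Let $n\to\infty$.

*Sharpness of $4/3$.* Let $L\ge2$ and let $A$ be a positive integer. Take $16A$ scores equal to $1/2$ and $n$ scores equal to $\sqrt{A/(nL)}$. Suppose these classes receive total shares $r_1$ and $r_2$.

Isolate the least-sampled cell of the first class together with the $L-1$ least-sampled cells of the second. The sum in (1) is at least
$$\frac{4A}{r_1}+\frac{A(1-1/L)}{r_2}\ge A\big(2+\sqrt{1-1/L}\big)^2 .$$
As $\delta\to0$ and then $n\to\infty$, we have $F\to3/2$ and $\Phi_J\to3A+1/4$. Letting $A,L\to\infty$, the resulting lower bound on $\Gamma_J/\Phi_J$ tends to $4/3$. ∎

### A.4 Theorem 2 (Exact Leading Constant)

*Upper bound in (i).* Put $h=\sqrt H\ge1$, $b_k=q_k^{-1/2}$ and $t_k=q(G_k)^{-1/2}\in[1,b_k]$. The proposed allocation is
$$\rho_k=\frac{w_k(b_k+h)}{h(1+h)}.$$
The chord inequality $t_k^2\le1+(b_k+1)(t_k-1)$ gives
$$\sum_k\frac{x_k^2}{\rho_k}=h(1+h)\sum_k\frac{w_kt_k^2}{b_k+h}\le h(1+h)\Big(\frac1{1+h}+F-1\Big)\le\frac{(1+h)^2}4F^2 .$$
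The last step is $F-a\le F^2/(4a)$ with $a=h/(1+h)$.

*Lower bound in (i).* For $x\ge0$,
$$\frac x4-g(x)=\frac{x(x-1)^2}{4(1+x)^2}\le\frac{(x-1)^2}{16}.$$
Add cells to a set until its load reaches one, and then start another. For a completed set, $|u(S)-1|$ is at most the score of its last cell. For the unfinished set it is at most one. Lemma 1 gives
$$\Gamma_\infty\ge\frac H4-\frac{\sum_ku_k^2+1}{16}-1.$$
Finally, $\sum_ku_k^2\le(\max_ks_k)/W\le\gamma$.

*Part (ii).* Take equal $s_k$. Use $n$ cells of share $a^2$, where $a=(h^2-1)/n$, and one cell of share $q_0=1-na^2$. Then $H\to h^2$.

Isolate the $j$ least-sampled small cells. We have $F\le1+ja$, and the sum in (1) is at least
$$\frac{q_0^2}{\rho_0}+\frac{jna^2}{1-\rho_0}\ge\big(q_0+a\sqrt{jn}\big)^2 .$$
Choose $j/n\to(1+h)^{-2}$. Then $q_0+a\sqrt{jn}\to h$ and $1+ja\to2h/(1+h)$. The lower bound tends to $(1+h)^2/4$, which matches (i).

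*Part (iii).* Now $u_k=\sqrt{q_k}\le1$. Cut the ordered cells into consecutive sets with loads in $[1,2)$, leaving a remainder of load below one.

For a set $S$ of load $x$, report its cells separately, pool the cells to its left, and pool those to its right. Then $F\le x+\sqrt2$. An allocation with worst-case ratio $r$ therefore satisfies
$$r\rho(S)\ge\frac{x^2}{(x+\sqrt2)^2}\ge\frac{x}{3+2\sqrt2}\ge\frac x6 .$$
Sum over the sets. ∎

### A.5 Theorem 3 (Every Budget)

Write $f_Z(v)=\min\{\sqrt v,Mv/Z\}$. This function is subadditive in $v$ and nonincreasing in $Z$. Hence $Z=\sum_{G\in\mathcal P}f_Z(q(G))$ has a unique positive solution $Z_{\mathcal P}$, and $Z_{\mathcal P}\le H_M$. Also $Z_{\mathcal P}\ge1$, because $f_1(v)\ge v$ on $[0,1]$.

*A Bayes bound.* Fix a partition $\mathcal C$ and a design with $M$ units. Let control outcomes be zero. In block $B\in\mathcal C$ let treated outcomes be Bernoulli$(p_B)$, where the $p_B$ are independent and uniform on $[0,1]$.

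Let $N_B$ count the treated draws in $B$, and put $n_B=\mathbb EN_B$. The posterior of $p_B=\tau_B$ is a beta law, with variance $\mathbb E[p_B(1-p_B)\mid\text{data}]/(N_B+2)$. By Cauchy–Schwarz, the Bayes risk $\beta_B$ for $\tau_B$ satisfies
$$\beta_B=\mathbb E\frac{p_B(1-p_B)}{N_B+2}\ge\frac{\big(\mathbb E\sqrt{p_B(1-p_B)}\big)^2}{n_B+2}=\frac{(\pi/8)^2}{n_B+2}\ge\frac1{7(n_B+2)}.\tag{4}$$

Use $v/(n+2)\ge2\lambda\sqrt v-\lambda^2(n+2)$ with $\lambda=\frac14\min\{Z/M,\sqrt v\}$. Here $\lambda\sqrt v=Zf_Z(v)/(4M)$. Also $\lambda^2$ is at most both $Zf_Z(v)/(16M)$ and $Z^2/(16M^2)$. Thus
$$\frac v{n+2}\ge\frac{3Z}{8M}f_Z(v)-\frac{Z^2n}{16M^2}.$$
Sum over blocks and use $\sum_Bn_B\le M$. This gives
$$\sum_Bf_Z(q(B))\ge\frac Z2\quad\Longrightarrow\quad\sum_Bq(B)\beta_B\ge\frac{Z^2}{56M}.\tag{5}$$
In particular, $R_M^\star(\mathcal P)\ge Z_{\mathcal P}^2/(56M)$.

*An estimator.* Draw cells $k_i$ independently from $\rho$ and arms $A_i$ by fair coins. For the outcome $Y_i$, the variable $D_i=(2A_i-1)(2Y_i-1)$ has conditional mean $\tau_{k_i}$ and satisfies $|D_i|\le1$. An unbiased estimator of $\tau_G$ is
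$$\frac1{Mq(G)}\sum_{i:k_i\in G}\frac{q_{k_i}}{\rho_{k_i}}D_i .$$
Its variance is at most $\sum_{k\in G}(q_k^2/\rho_k)/(Mq(G)^2)$. The estimator zero has squared error at most one. Using whichever has the smaller bound, group $G$ contributes at most
$$\min\Big\{q(G),\ \frac1M\max_{k\in G}\frac{q_k}{\rho_k}\Big\}\tag{6}$$
to the risk. Taking $\rho_k\propto q_k/\sqrt{q(G_k)}$ shows that
$$R_M^\star(\mathcal P)\le\frac1M\Big(\sum_G\sqrt{q(G)}\Big)^2.\tag{7}$$

*Upper bound in (i).* Put $Z=H_M$ and $\rho_k=f_Z(q_k)/Z$. Then $q_k/\rho_k=Z\max\{\sqrt{q_k},Z/M\}$.

If $\sqrt{q(G)}\ge Z/M$, the second term in (6) is at most $Zf_Z(q(G))/M$. Otherwise the first term equals that quantity. Since $Z\ge Z_{\mathcal P}\ge1$, the risk is at most
$$\frac ZM\sum_Gf_Z(q(G))\le\frac{ZZ_{\mathcal P}}M\le56Z\,R_M^\star(\mathcal P).$$

*Lower bound in (i).* Again let $Z=H_M$, and put $\alpha=(Z/M)^2$. Form $\mathcal C$ by keeping each cell of share at least $\alpha$ as a block. Merge the other cells greedily into blocks of share in $[\alpha,2\alpha)$, leaving at most one lighter block.

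A completed merged block has
$$\sum_{k\in B}f_Z(q_k)=\frac{q(B)}{\sqrt\alpha}\in\big[\sqrt{q(B)},\sqrt{2q(B)}\big].$$
Hence
$$\sum_Bf_Z(q(B))\ge Z/\sqrt2,\qquad\sum_B\sqrt{q(B)}\le Z+\sqrt\alpha\le2Z.$$

Draw $\mathcal P$ by retaining each block as a group, independently with probability $1/Z$, and pooling the rest. Neither the design nor the prior on $\mathcal C$ depends on this draw. By (5),
$$\mathbb E_{\mathcal P}R(\mathcal D,\mathcal P)\ge\frac1Z\sum_Bq(B)\beta_B\ge\frac{H_M}{56M}.\tag{8}$$
Let $U$ be the sum of $\sqrt{q(B)}$ over retained blocks. Then $\mathbb EU\le2$ and $\operatorname{Var}U\le1$. By (7),
$$\mathbb E_{\mathcal P}R^\star_M(\mathcal P)\le\frac{\mathbb E(1+U)^2}M\le\frac{10}M.$$
Some partition therefore has ratio at least $H_M/560$.

*Part (ii).* Let $T$ be the total share outside the $M$ largest groups. By (6), with $\rho=q$ and budget $N$, the risk is at most $M/N+T$.

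For comparison, give each group constant outcomes $(Y(1),Y(0))=(1,0)$ or $(0,1)$, by independent fair coins. A design with $M$ units visits at most $M$ groups, and every other group has posterior variance one. Thus $R^\star_M(\mathcal P)\ge T$.

By (4), also $R_M^\star(\mathcal P)\ge1/(7(M+2))\ge1/(21M)$. The two bounds together give the claim.

*Part (iii).* Construct the random partition above using budget $N$. Since $H_N=\sqrt N$, (8) gives average risk at least $1/(56\sqrt N)$. The bound $\mathbb E(1+U)^2\le10$ still holds, so (7) gives $\mathbb E_{\mathcal P}R_M^\star(\mathcal P)\le10/M$. Divide the two bounds. ∎

### A.6 Theorem 4 (Selection Squares the Price)

For fixed $\mu$, choosing the partition with the largest normalized loss is a valid selection rule. So $\Sigma$ is the supremum over $\mu$ of the expected maximum normalized loss.

*Upper bound.* By Jensen's inequality, the loss of the stratified estimator on any partition is at most $\sum_kq_k(\hat\tau_k-\tau_k)^2$. Under TWNA on the finest partition, this has mean at most $W^2H^2/M$. Also $\mathcal B^\star_{\mathcal P}\ge W^2$ for every $\mathcal P$.

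*Reduction to posterior noise.* Use the prior of Section A.2 and condition on the data. The variables $\xi_k=\tau_k-\mathbb E[\tau_k\mid\text{data}]$ are independent centered Gaussians whose variances satisfy (2).

Regard the posterior expected maximum loss as a function of the offsets between all reported estimates and their posterior means. This function is convex, and it is even because $\xi$ is symmetric. It is therefore smallest at zero offsets. So we may take each group's error to be, up to sign, its $q$-weighted average of $\xi$.

*The partition.* Put $H_0=\sum_k\sqrt{q_k}\ge H/\gamma$. For $j\ge0$ define
$$a_j=2^{-j}/H_0,\qquad I_j=\{k:a_j<\sqrt{q_k}\le2a_j\},\qquad h_j=\sum_{k\in I_j}\sqrt{q_k},$$
and ignore empty classes. A cell outside all the $I_j$ has $\sqrt{q_k}<H_0q_k/2$. Hence $H_0/2\le\sum_jh_j\le H_0$.

Since $q(I_j)\le2a_jh_j$, Cauchy–Schwarz gives
$$\sum_j\sqrt{q(I_j)}\le\Big(\sum_j2a_j\Big)^{1/2}\Big(\sum_jh_j\Big)^{1/2}\le2.$$
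Make each nonempty set $\{k\in I_j:\xi_k>0\}$ a group, and pool all other cells. This partition has $\sum_G\sqrt{q(G)}\le3$, so $\mathcal B^\star_{\mathcal P}\le9s_{\max}^2$.

*The loss.* The group from $I_j$ contributes at least $\big(\sum_{k\in I_j}q_k\xi_k^+\big)^2/q(I_j)$. By Jensen's inequality, (2) and Hölder's inequality, its posterior mean is at least
$$\frac{s_{\min}^2\big(\sum_{I_j}q_km_k^{-1/2}\big)^2}{2\pi\,q(I_j)}\ge\frac{s_{\min}^2\big(\sum_{I_j}q_k^{2/3}\big)^3}{2\pi\,q(I_j)\,m(I_j)}\ge\frac{s_{\min}^2h_j^2}{4\pi\,m(I_j)} .$$
The last step uses $\sum_{I_j}q_k^{2/3}\ge a_j^{1/3}h_j$ and $q(I_j)\le2a_jh_j$.

By Cauchy–Schwarz, the sum over $j$ is at least
$$\frac{s_{\min}^2H_0^2}{16\pi(M+2K\eta)}.$$
Multiply by $M/(9s_{\max}^2)$ and let $\eta\to0$. This gives $\Sigma\ge H_0^2/(144\pi\gamma^2)\ge H^2/(144\pi\gamma^4)$. ∎

## References

- Acharya, S., Gibbons, P. B., and Poosala, V. (2000). Congressional samples for approximate answering of group-by queries. *SIGMOD*.
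- Aznag, A., Cummings, R., and Elmachtoub, A. N. (2025). An active learning framework for multi-group mean estimation. arXiv:2505.14882.
- Aznag, A., Cummings, R., and Elmachtoub, A. N. (2026). A complexity measure for active learning in multi-group mean estimation. arXiv:2606.14690.
- Bankier, M. D. (1988). Power allocations: determining sample sizes for subnational areas. *The American Statistician* 42.
- Berk, R., Brown, L., Buja, A., Zhang, K., and Zhao, L. (2013). Valid post-selection inference. *Annals of Statistics* 41.
- Cohen, E. (2015). Multi-objective weighted sampling. *IEEE HotWeb*.
- Dang, H., Pham, L., and Nguyen, M. (2026). Target-weighted Neyman allocation: experimental design for heterogeneous treatment effects under population shift. arXiv:2608.06512.
- Dette, H. (1997). Designing experiments with respect to "standardized" optimality criteria. *Journal of the Royal Statistical Society B* 59.
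- Fernandez de la Vega, W., and Lueker, G. S. (1981). Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1.
- Ho, V. N. P., Owen, A. B., and Pan, Z. (2025). Quasi-Monte Carlo with one categorical variable. arXiv:2506.16582.
- Longford, N. T. (2006). Sample size calculation for small-area estimation. *Survey Methodology* 32.
- Neyman, J. (1934). On the two different aspects of the representative method. *Journal of the Royal Statistical Society* 97.
- Yamin, J. C. (2026). When and how to pilot: design rules for two-wave experiments. arXiv:2607.16982.
- Zhao, J. (2023). Adaptive Neyman allocation. arXiv:2309.08808.
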